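\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Gfrak}{\mathfrak{G}}

\title{A Halving Proof of the Graver Basis Theorem for\\
Total Variation-Regularized Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider integer programs on a graph whose objective is a sum of convex
functions of the vertex values and of their differences along edges. Yang,
Leyffer, and Bakenhus showed that the Graver basis of these programs is given by
the signed indicator vectors of connected vertex sets. We give a self-contained
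proof in two short paragraphs. The identity
$x=\lfloor x/2\rfloor+\lceil x/2\rceil$ rules out every vector other than a
signed indicator, and for a signed indicator the definition of a Graver element
becomes the definition of connectivity. The proof uses no level sets, connected
components, or total unimodularity.
\end{abstract}

\section{Introduction}

This note concerns the integer program
\begin{subequations}\label{eq:problem}
\begin{align}
  \min_{x}\qquad & J(x):=\sum_{v\in\Vcal}F_v(x_v)
      +\sum_{uv\in\Ecal}G_{uv}(x_u-x_v)\\
  \text{s.t.}\qquad & x\in\Xcal:=\{0,\dots,Q\}^{\Vcal},
\end{align}
\end{subequations}
in which $\Gcal=(\Vcal,\Ecal)$ is a finite directed graph, $Q$ is a nonnegative
integer, and all $F_v$ and $G_{uv}$ are convex. Taking $G_{uv}=|\cdot|$ gives
total variation regularization. The objective becomes separable once the
differences $a_{uv}=x_u-x_v$ are treated as variables, and we write $A_{TV}$ for
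the matrix of these equations.

The main theorem of Yang, Leyffer, and Bakenhus \cite[Theorem~1]{YLB} determines
the Graver basis of $A_{TV}$: its elements raise or lower $x$ by one on a
connected set of vertices. Their proof rests on a lemma that constructs such a
move underneath any nonzero kernel vector. We show that this construction can be
skipped. It is enough to cut the vector in half, rounding one half down and the
other up.

\paragraph{Related Work.}
The closest earlier proof is that of \cite{YLB}, which works with a connected
component of the set where $x$ is largest or smallest. The theorem also follows
from Tutte's theory of regular chain groups \cite{Tutte}. After a new vertex is
joined to all of $\Vcal$, the integer kernel of $A_{TV}$ becomes the cut lattice
of the enlarged graph, whose minimal elements are the oriented bonds. See
\cite[Section~3.1]{GO} for a summary of this theory and \cite{Chen} for signed
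graphs.

Two neighboring results are proved with level sets. Boussicault, F\'eray,
Lascoux, and Reiner \cite[Proposition~7.1]{BFLR} showed that the indicators of
connected order ideals minimally generate the weak $P$-partitions of a poset.
The proof given in \cite[Proposition~2.5 and Corollary~5.2]{FR} slices a
nonnegative vector into superlevel sets and breaks each into components. In the
continuous setting, Bredies and Carioni \cite[Theorem~4.7]{BC} find the extreme
points of the total variation ball by cutting a function at a suitable level.
Their argument, like ours, first reduces to indicators and then treats
connectivity.

The rounding that we use is borrowed from discrete convex analysis, where
rounded midpoints characterize $L^\natural$-convex functions \cite{FT,FM}.
Moriguchi, Murota, Tamura, and Tardella \cite[Section~8]{MMTT} apply it
recursively to decompose integer vectors into $\{0,\pm1\}$-vectors. Kolmogorov
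and Shioura \cite{KS} use $L^\natural$-convexity to solve \eqref{eq:problem} by
augmentation. Our contribution is the observation that a single halving replaces
the level-set argument in the theorem of \cite{YLB}. We are not aware of an
earlier proof along these lines.

\paragraph{Terminology and Notation.}
The indicator vector of a set $S$ is $\chi_S$. Floors and ceilings of vectors
are taken entrywise. An edge \emph{joins} two disjoint vertex sets if it has one
end in each, whatever its direction. A set $S\subseteq\Vcal$ is \emph{connected}
if it is nonempty and has no partition into two nonempty parts that are joined
by no edge. Equivalently, $S$ induces a weakly connected subgraph. The graph
$\Gcal$ itself need not be connected.

Define the matrix $B$ by $(Bx)_{uv}=x_u-x_v$ for $uv\in\Ecal$, so that
\[
  A_{TV}=\begin{bmatrix}B&-I\end{bmatrix},\qquad
  \ker_{\Z}(A_{TV})=\{(x,Bx):x\in\Z^{\Vcal}\},
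\]
where $\ker_{\Z}$ denotes the set of integer vectors in the kernel. If
$\delta^+(S)$ and $\delta^-(S)$ are the sets of edges leaving and entering $S$,
then $B\chi_S=\chi_{\delta^+(S)}-\chi_{\delta^-(S)}$.

\paragraph{Outline of Contributions.}
Section~\ref{sec:splittings} writes out the definition of the Graver basis for
$A_{TV}$. Section~\ref{sec:graver} contains the new proof and compares it with
the earlier ones. Section~\ref{sec:optimality} recovers the optimality
certificate for \eqref{eq:problem}. None of the proofs relies on a cited result.

\section{Structure of the Graver Basis}

We first express minimality through one inequality for each vertex and one for
each edge. Both the theorem and its consequence for optimization are then read
off from these inequalities.

\subsection{Graver Bases and Splittings}\label{sec:splittings}

For $y,z\in\Z^n$, write $y\sqsubseteq z$ if $y_iz_i\ge0$ and $|y_i|\le|z_i|$ for
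every $i$. This says that $y_i$ lies between $0$ and $z_i$, or equivalently that
$y_i(z_i-y_i)\ge0$.

\begin{definition}[Graver \cite{Graver}]
The \textbf{Graver basis} $\Gfrak_A$ of an integer matrix $A$ consists of those
nonzero $z\in\ker_{\Z}(A)$ for which no $y\in\ker_{\Z}(A)$ other than $0$ and
$z$ satisfies $y\sqsubseteq z$.
\end{definition}

Put $z=(x,Bx)$, $y=(p,Bp)$, and $q=x-p$ in this definition. For nonzero
$x\in\Z^{\Vcal}$, it says that $(x,Bx)\notin\Gfrak_{A_{TV}}$ exactly when
$x=p+q$ for some nonzero $p,q\in\Z^{\Vcal}$ with
\begin{subequations}\label{eq:split}
\begin{align}
  p_vq_v&\ge0 &&\text{for all } v\in\Vcal,\label{eq:vertex}\\
  (p_u-p_v)(q_u-q_v)&\ge0 &&\text{for all } uv\in\Ecal.\label{eq:edge}
\end{align}
\end{subequations}
In that case we say that $x$ \textbf{splits}.

\subsection{Graver Structure via Halving}\label{sec:graver}

\begin{theorem}[{\cite[Theorem~1]{YLB}}]\label{thm:graver}
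For every finite directed graph $\Gcal$,
\[
  \Gfrak_{A_{TV}}
  =\bigl\{\pm(\chi_S,\ \chi_{\delta^+(S)}-\chi_{\delta^-(S)}):
     S\subseteq\Vcal\text{ is connected}\bigr\}.
\]
\end{theorem}

\begin{proof}
Let $x\in\Z^{\Vcal}$ be nonzero. The vectors $p=\lfloor x/2\rfloor$ and
$q=\lceil x/2\rceil$ sum to $x$. They satisfy \eqref{eq:split}, because the maps
$t\mapsto\lfloor t/2\rfloor$ and $t\mapsto\lceil t/2\rceil$ are both
nondecreasing and both fix $0$. Hence $x$ splits unless one of these two vectors
is zero, that is, unless $x=\pm\chi_S$ for some nonempty $S$.

Now let $x=\pm\chi_S$, and consider any integer vectors with $p+q=x$. Condition
\eqref{eq:vertex} says that $(p,q)=\pm(\chi_T,\chi_{S\setminus T})$ for some
$T\subseteq S$. The product in \eqref{eq:edge} is then $-p_uq_v-p_vq_u$, which
is $-1$ if $uv$ joins $T$ and $S\setminus T$, and $0$ otherwise. So $x$ splits
if and only if $S$ has a partition into two nonempty parts joined by no edge,
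that is, if and only if $S$ is not connected.
\end{proof}

As an illustration, on a directed path with three vertices the first paragraph
splits $x=(3,-1,2)$ as $(1,-1,1)+(2,0,1)$. The edge differences split
accordingly, as $(4,-3)=(2,-2)+(2,-1)$.

The earlier arguments spend their effort on locating a connected set inside a
general vector. In \cite{YLB} one fixes a sign, passes to the extreme level of
$x$, selects a component of that level, and checks the order $\sqsubseteq$ on
its outgoing and incoming edges. A separate argument then gives the converse.
The argument of \cite{FR} builds a full decomposition by levels and components,
and would need a further step here for vectors of mixed sign. The route through
\cite{Tutte} needs both the regularity of the cut lattice and the description of
its minimal supports.

In the proof above, one formula handles every vector, whatever its signs. The
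formula does not depend on the graph, and monotonicity alone verifies it. The
second paragraph uses the same observation as the converse in \cite{YLB}, that
an edge between $T$ and $S\setminus T$ is an obstruction. Stated as an
equivalence, it gives both inclusions at once.

\subsection{Optimality Certificate}\label{sec:optimality}

For completeness we derive the consequence of Theorem~\ref{thm:graver} on which
the augmentation methods of \cite{YLB} are based. The argument is the standard
one for separable convex objectives \cite{MSW}.

\begin{corollary}[{\cite[Corollary~3]{YLB}}]\label{cor:optimality}
If $\hat x\in\Xcal$ is not optimal for \eqref{eq:problem}, then there are a
connected set $S$ and a choice of sign such that $\hat x\pm\chi_S\in\Xcal$ and
$J(\hat x\pm\chi_S)<J(\hat x)$.
\end{corollary}

\begin{proof}
Among all $x$ with $\hat x+x\in\Xcal$ and $J(\hat x+x)<J(\hat x)$, take one with
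$\|x\|_1$ smallest. Then $x\ne0$, and by Theorem~\ref{thm:graver} it suffices to
show that $x$ does not split. Suppose that it splits as $p+q$. By
\eqref{eq:vertex}, the points $\hat x+p$ and $\hat x+q$ lie in the box $\Xcal$,
and both $\|p\|_1$ and $\|q\|_1$ are less than $\|x\|_1$.

A convex function $f$ satisfies $f(t+r)+f(t+s)\le f(t)+f(t+r+s)$ whenever
$rs\ge0$, since its increments are nondecreasing. By \eqref{eq:split} this
applies to every term of $J$, and therefore
\[
  J(\hat x+p)+J(\hat x+q)\le J(\hat x)+J(\hat x+x)<2J(\hat x).
\]
Thus $p$ or $q$ is an improving move, contrary to the choice of $x$.
\end{proof}

Since $\Xcal$ is finite, any procedure that takes strictly improving feasible
moves, and stops only when no such move $\pm\chi_S$ with $S$ connected remains,
reaches a global optimum of \eqref{eq:problem} in finitely many steps.

\section{Conclusion}

The description of $\Gfrak_{A_{TV}}$ follows from two facts: rounding is
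monotone, and an indicator vector splits exactly when its support is
disconnected. Neither fact involves finiteness. With the same definitions, the
proof of Theorem~\ref{thm:graver} therefore applies unchanged to arbitrary
integer-valued functions on an infinite graph, where an extreme level need not
exist.

\end{document}
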